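\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\until}[2]{\, U_{[{#1},{#2}]} \, }
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\tx}{\tilde{\boldsymbol{x}}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\pa}[1]{\phi_{#1}^{\mathrm{a}}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf
Decentralized Feedback Control under Arbitrary Task Dependencies\\ for a Fragment of Signal Temporal Logic with Concave Predicates
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

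\begin{abstract}
We study fully actuated, dynamically coupled agents whose local signal temporal logic tasks may involve other agents. Earlier prescribed performance laws for this problem require identical tasks or acyclic task dependencies. We give a closed-form continuous feedback law that requires neither. It applies to smooth concave predicates, rational time bounds, and conjunctions of always-tasks with arbitrarily nested formulas in which every predicate is guarded by a non-punctual eventually-operator. If some signal within a given distance of the initial state attains the desired robustness values, then the closed loop attains them up to any prescribed precision. If the always-tasks conflict, their worst violation is minimal among such signals up to the same precision. No plan is computed, and drift, couplings, and noise are unknown. Apart from a clock, task labels, and four constants, information is shared only along task dependencies. The inputs are bounded, but input constraints are not treated.
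\end{abstract}

\section{Introduction}
\label{sec:introduction}

Temporal logics allow a designer to ask more of a multi-agent system than consensus or a formation. In a bottom-up design every agent receives its own task, and the main difficulty is that these tasks interact. Lindemann and Dimarogonas \cite{source} addressed this problem in continuous time by combining signal temporal logic (STL) \cite{maler} with prescribed performance control \cite{ppc}. Their main result \cite[Theorem~1]{source} guarantees satisfaction if all agents in a dependency cluster have the \emph{same} task, which is a single always- or eventually-formula with concave robustness. For different tasks they use a repair scheme that may give up a task; see also \cite{automatica}. Different tasks are admitted by Liu, Saoud, and Dimarogonas \cite[Assumption~5]{liu} and, with observers for distant agents, by Zaccherini, Liu, and Dimarogonas \cite[Assumption~4]{zaccherini}, provided that the task dependency graph is \emph{acyclic}. The design in \cite{marchesini} also needs acyclicity, so that cyclic tasks must first be rewritten. In \cite{barrier}, conjunctions of tasks are handled by constructing a barrier function on the joint state of a group, with each agent knowing its drift. Mehdifar et al.\ \cite{mehdifar} allow cycles and find least violating configurations, but for single integrators and constraints without deadlines. Nested formulas have been treated by trajectory optimization \cite{vlahakis} and by constructing tubes \cite{tubes} or barrier functions \cite{peng} for the whole system.

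This paper removes all conditions on the dependency graph, keeps the agent dynamics of \cite{source}, and enlarges the class of tasks. The tasks may contain disjunctions and nested temporal operators, as long as each predicate belongs to a top-level always-formula or is guarded by a non-punctual eventually-operator. Predicates are smooth and concave, and time bounds are rational, or real if nothing is nested. For this class we obtain a law that is \emph{complete} up to a precision $\delta>0$. If any signal within distance $R$ of the initial state has robustness at least $r_i$ for each task $\phi_i$, then the closed loop has robustness at least $r_i-\delta$. The agents never compute such a signal, and they do not negotiate when an eventually-task is to be met. The same law resolves conflicts, with priority for the always-tasks. With a small amount of memory, completeness extends to top-level until-tasks. We are not aware of an earlier decentralized feedback law that is complete in this sense, even for the unnested tasks of \cite{source}. The price is control effort, since the agents move towards each eventually-target repeatedly. Unlike \cite{zaccherini} and \cite{mehdifar}, we assume a communication link for each task dependency.

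The design has two ingredients. First, the funnel constrains the partial gradients of a convex potential instead of the robustness values. Such a funnel can be maintained whether or not the tasks are compatible. The feedback is of the type introduced in \cite{funnel}. It is related to the funnel coupling in \cite{lee}, whose error is a partial gradient of the Laplacian potential, and to the tracking of time-varying minimizers in \cite{rahili}. The use of a sum of exponentials to separate a max-min problem among agents is found in \cite{mehdifar}. Second, the eventually-targets are visited in a fixed order, forwards and then backwards in each time unit. We prove that this schedule loses nothing at any nesting depth. The proof uses time changes in the spirit of digitization \cite{hmp} and clock regions \cite{alur}.

Section~\ref{sec:preliminaries} collects preliminaries and Section~\ref{sec:problem} states the problem. The control law and its guarantees are derived in Section~\ref{sec:solution}. Section~\ref{sec:examples} works out three examples, and Section~\ref{sec:conclusion} concludes.

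\section{Preliminaries}
\label{sec:preliminaries}

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\mathbb{N}:=\{0,1,\hdots\}$. We write $\dist(t,I)$ for the distance from $t$ to a set $I\subseteq\mathbb{R}$, and we set $\sup\emptyset:=-\infty$ and $\min\emptyset:=\infty$. The following standard fact on initial-value problems is used.

\begin{lemma}[{\cite[Thm.~54, Prop.~C.3.6]{sontag}}]\label{lem:ivp}
Let $\Omega\subseteq\mathbb{R}^{n_y}$ be open, $H:\Omega\to\mathbb{R}^{n_y}$ locally Lipschitz, and $\boldsymbol{w}$ measurable and bounded. Then $\dot{\boldsymbol{y}}=H(\boldsymbol{y})+\boldsymbol{w}(t)$ with $\boldsymbol{y}(0)\in\Omega$ has a unique maximal, locally absolutely continuous solution on some interval $[0,t_{\max})$. If $t_{\max}<\infty$, no compact subset of $\Omega$ contains this solution.
\end{lemma}

\subsection{Signal Temporal Logic (STL)}

A predicate $\mu$ is an inequality $h(\bx)\ge 0$. Formulas are built from predicates and the constant $\top$ (true) with Boolean connectives and the operators always ($G_I$), eventually ($F_I$), and until ($U_I$), where $I=[a,b]$ and $0\le a\le b<\infty$. A negated predicate is represented by the function $-h$.

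\begin{definition}[Space Robustness \cite{donze}]\label{def:rob}
For a signal $\bx$ on $\mathbb{R}_{\ge0}$, let $\rho^\top(\bx,t):=\infty$ and
\begin{align*}
\rho^{\mu}(\bx,t)&:=h(\bx(t)),\\
\rho^{\phi\wedge\phi'}(\bx,t)&:=\min\big(\rho^{\phi}(\bx,t),\rho^{\phi'}(\bx,t)\big),\\
\rho^{\phi\vee\phi'}(\bx,t)&:=\max\big(\rho^{\phi}(\bx,t),\rho^{\phi'}(\bx,t)\big),\\
\rho^{G_I\phi}(\bx,t)&:=\inf_{s\in t+I}\rho^{\phi}(\bx,s),\\
\rho^{F_I\phi}(\bx,t)&:=\sup_{s\in t+I}\rho^{\phi}(\bx,s),\\
\rho^{\phi U_I\phi'}(\bx,t)&:=\sup_{s\in t+I}\min\Big(\rho^{\phi'}(\bx,s),\inf_{s'\in[t,s]}\rho^{\phi}(\bx,s')\Big).
\end{align*}
\end{definition}

The signal satisfies $\phi$ if $\rho^\phi(\bx,0)>0$. All guarantees below refer to this exact robustness and not to a smoothed version.

\subsection{A Bottom-up Approach for Multi-Agent Systems}

As in \cite{source}, the agents $v_1,\hdots,v_M$ have states $\bx_i\in\mathbb{R}^n$, stacked into $\bx$, inputs $\boldsymbol{u}_i\in\mathbb{R}^{m_i}$, and dynamics
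\begin{align}\label{eq:system}
\dot{\bx}_i=f_i(\bx_i)+f_i^{\text{c}}(\bx)+g_i(\bx_i)\boldsymbol{u}_i+\boldsymbol{w}_i.
\end{align}
Agent $v_i$ knows $g_i$. It knows nothing about the drift $f_i$, the coupling $f_i^{\text{c}}$, or the size of the noise $\boldsymbol{w}_i$.

\begin{assumption}\label{ass:dyn}
The maps $f_i$, $f_i^{\text{c}}$, and $g_i$ are locally Lipschitz, $g_i(\bx_i)$ has full row rank everywhere, and $\boldsymbol{w}_i$ is a bounded measurable function of time.
\end{assumption}

Agent $v_i$ owns a formula $\phi_i$. Let $\mathcal{V}_{\phi_i}$ consist of $v_i$ and all agents whose states occur in $\phi_i$. The \emph{dependency graph} joins $v_i$ to the other members of $\mathcal{V}_{\phi_i}$, and its connected components $\Xi$ are the \emph{clusters}. This graph is arbitrary, and $f_i^{\text{c}}$ may couple agents of different clusters.

\begin{assumption}\label{ass:com}
The agents have a common clock, and neighbors in the dependency graph exchange data without delay.
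\end{assumption}

\section{Problem Statement}
\label{sec:problem}

We consider the fragment
\begin{subequations}\label{eq:fragment}
\begin{align}
\psi &::= \top \mid \mu \mid \psi'\wedge\psi'' \label{eq:psi}\\
\chi &::= \top \mid F_{[a,b]}(\psi\wedge\chi')\text{ with }a<b \mid \chi'\wedge\chi'' \nonumber\\
&\qquad \mid \chi'\vee\chi'' \mid G_{[a,b]}\chi' \mid \chi'\until{a}{b}\chi'' \label{eq:chi}\\
\phi &::= G_{[a,b]}\psi \mid \chi \mid \phi'\wedge\phi''. \label{eq:phi}
\end{align}
\end{subequations}
An occurrence of $F_{[a,b]}(\psi\wedge\chi')$ is called a \emph{guard}. Each local formula can be written as
\begin{align*}
\phi_i=\pa{i}\wedge\chi_i,
\end{align*}
where the \emph{always part} $\pa{i}$ is a conjunction of formulas $G_I\mu$ and the \emph{guarded part} $\chi_i$ is of class \eqref{eq:chi}. Either part may be $\top$. Since $F_{[a,a]}\psi=G_{[a,a]}\psi$, class \eqref{eq:phi} contains all conjunctions of the formulas $G_I\psi$ and $F_I\psi$ of \cite{source}, with overlapping intervals allowed. It also contains sequencing tasks $F_I(\psi\wedge F_{I'}\psi')$ and recurrence tasks $G_IF_{I'}\psi$ whose eventually-intervals have positive length.

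\begin{assumption}\label{ass:pred}
Every predicate function is concave and has a locally Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{ass:int}
All interval endpoints are integers.
\end{assumption}

Rational endpoints reduce to Assumption~\ref{ass:int} by a change of the time unit. Real endpoints are treated in Corollary~\ref{cor:real}. The closed loop will be compared with the following signals.

\begin{definition}[Achievable Targets]\label{def:ach}
For $R>0$, let
\begin{align*}
\mathcal{B}_R:=\{\bz\in\mathbb{R}^{nM}\mid \|\bz_i-\bx_i(0)\|\le R\text{ for all }i\},
\end{align*}
and let $\mathcal{X}_R$ be the set of all maps $\tx:\mathbb{R}_{\ge0}\to\mathcal{B}_R$ with $\tx(0)=\bx(0)$. Targets $r_i\in\mathbb{R}$ are \emph{$R$-achievable in $\Xi$} if some $\tx\in\mathcal{X}_R$ has $\rho^{\phi_i}(\tx,0)\ge r_i$ for all $v_i\in\Xi$.
\end{definition}

Signals in $\mathcal{X}_R$ need neither obey \eqref{eq:system} nor be continuous. The benchmark thus includes the trajectory of every controller, centralized or not, that keeps the state in $\mathcal{B}_R$.

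\begin{problem}\label{problem}
Given formulas $\phi_i$ of class \eqref{eq:phi}, targets $r_i$, a radius $R$, and a precision $\delta>0$, find one decentralized feedback law that achieves the following in each cluster $\Xi$.
\begin{itemize}
\item Case A) If the targets are $R$-achievable, then $\rho^{\phi_i}(\bx,0)\ge r_i-\delta$ for all $v_i\in\Xi$.
\item Case B) Otherwise, the largest shortfall of the always parts is minimal over $\mathcal{X}_R$ up to $\delta$. If the always parts can meet their targets, each guarded part attains, up to $\delta$, the smaller of its target and the best value compatible with these targets.
\end{itemize}
The agents are not told which case applies.
\end{problem}

\section{Proposed Problem Solution}
\label{sec:solution}

Section~\ref{sec:ppc} defines the control law. Section~\ref{sec:schedule} shows that its fixed schedule suffices for guarded formulas. The main result follows in Section~\ref{sec:guarantees} and is extended in Section~\ref{sec:until}.

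\subsection{A Prescribed Performance Approach for Gradients}
\label{sec:ppc}

Index the occurrences of predicates by $p$, and put $\bar h_p:=h_p-r_i$ if $p$ occurs in $\phi_i$. Let $\mathcal{A}_i$ be the set of occurrences in $\pa{i}$, and let $I_p$ be the interval of $p\in\mathcal{A}_i$.

Give the guards distinct positive integer \emph{labels}, such that a guard nested inside another one has the smaller label. For instance, if no agent has more than $K$ guards, $v_i$ can use labels from $(i-1)K+1,\hdots,iK$. Let $\mathcal{K}_i$ be the set of labels in $\chi_i$. For the guard $F_I(\psi_{(k)}\wedge\chi')$ with label $k$, let $\mathcal{P}_k$ be the set of occurrences in $\psi_{(k)}$ and put
\begin{align*}
\bar\rho_k(\bz):=\min_{p\in\mathcal{P}_k}\bar h_p(\bz).
\end{align*}

The agents share four constants: $\delta$, $R$, an integer $N$, and a number $D\ge0$. Here $N$ is any upper bound on $M$, on the number of predicate occurrences, and on the labels, while $D$ is such that $\bar\rho_k\ge-D$ on $\mathcal{B}_R$ for all $k$. Set
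\begin{align}\label{eq:param}
\lambda:=\frac{\delta}{4N},\quad \kappa:=\frac{2}{\delta}\ln\Big(4N\big(1+\tfrac{D}{\delta}\big)\Big),\quad \eta:=\frac{1}{4N+2}.
\end{align}

\begin{definition}[Visiting Times]\label{def:visits}
For $k\in\{0,\hdots,N\}$, let $\tau_k:=2k\eta<\frac12$. The visiting times of label $k\ge1$ are
\begin{align*}
T_k:=\{\nu+\tau_k,\;\nu+1-\tau_k\mid \nu\in\mathbb{N}\}.
\end{align*}
\end{definition}

Each time unit is thereby cut into $2N+1$ equal steps, and the labels are visited in the order $1,\hdots,N,N,\hdots,1$. Visiting times are at least $2\eta$ apart from each other and from the integers.

Let $\omega(s):=1$ for $s\le0$, $\omega(s):=\cos^2(\frac{\pi s}{2\eta})$ for $0\le s\le\eta$, and $\omega(s):=0$ for $s\ge\eta$. The weights
\begin{align*}
\alpha_p(t):=\omega\big(\dist(t,I_p)\big),\qquad \beta_k(t):=\omega\big(\dist(t,T_k)\big)
\end{align*}
take values in $[0,1]$ and have bounded continuous derivatives on $\mathbb{R}$. At any time, at most one $\beta_k$ is nonzero. The \emph{task potential} of $v_i$ is
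\begin{align}
V_i(\bx,t)&:=\lambda\sum_{p\in\mathcal{A}_i}\alpha_p(t)e^{-\kappa\bar h_p(\bx)}+\sum_{k\in\mathcal{K}_i}\beta_k(t)Q_k(\bx),\label{eq:V}\\
Q_k(\bx)&:=\frac1\kappa\ln\Big(1+\sum_{p\in\mathcal{P}_k}e^{-\kappa\bar h_p(\bx)}\Big).\nonumber
\end{align}
Every term in \eqref{eq:V} is nonnegative and convex in $\bx$, has a locally Lipschitz gradient, and involves only agents in $\mathcal{V}_{\phi_i}$. Since $\ln(1+N)\le\kappa\delta/2$,
\begin{align}\label{eq:Q}
-\min(0,\bar\rho_k)\le Q_k\le-\min(0,\bar\rho_k)+\tfrac{\delta}{2}.
\end{align}
A violation is thus penalized exponentially in an always part but only linearly in a guard. This prevents a futile visit from damaging the always parts.

Define the gradient, performance function, error, and transformed error of $v_i$ by
\begin{align}
\boldsymbol{\zeta}_i(\bx,t)&:=\sum_{j:\,v_i\in\mathcal{V}_{\phi_j}}\frac{\partial V_j(\bx,t)}{\partial\bx_i},\label{eq:zeta}\\
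\gamma_i(t)&:=\frac{\lambda}{R}+\omega(t)\,\|\boldsymbol{\zeta}_i(\bx(0),0)\|,\label{eq:gamma}\\
\be_i(\bx,t)&:=\boldsymbol{\zeta}_i(\bx,t)+\frac{\gamma_i(t)^2}{\lambda}\big(\bx_i-\bx_i(0)\big),\label{eq:e}\\
\beps_i(\bx,t)&:=\frac{\be_i(\bx,t)}{\gamma_i(t)^2-\|\be_i(\bx,t)\|^2}.\nonumber
\end{align}
The control law is
\begin{align}\label{eq:control}
\boldsymbol{u}_i:=-g_i(\bx_i)^T\big(g_i(\bx_i)g_i(\bx_i)^T\big)^{-1}\beps_i(\bx,t).
\end{align}
To implement it, each $v_j$ receives the states of the agents in $\mathcal{V}_{\phi_j}$ and returns to each of them its summand in \eqref{eq:zeta}. No agent needs to know the formula of another. The law is meant to maintain the funnel
\begin{align}\label{eq:funnel}
\|\be_i(\bx,t)\|<\gamma_i(t)\quad\text{for all }i,
\end{align}
which holds at $(\bx(0),0)$ by \eqref{eq:gamma} and \eqref{eq:e}.

\subsection{A Fixed Schedule for Guarded Formulas}
\label{sec:schedule}

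Let $y=(y_k)$ be a family of functions $y_k:\mathbb{R}_{\ge0}\to[-\infty,\infty]$, one for each label. For $\chi$ of class \eqref{eq:chi}, let $\rho^\chi[y](t)$ be the value given by Definition~\ref{def:rob} when $\rho^{\psi_{(k)}}(\bx,s)$ is replaced by $y_k(s)$. This value is non-decreasing in $y$.

We call a function $y_k$ \emph{regular} if $y_k(t')\le y_k(t)$ whenever $\nu\in\mathbb{N}$, $t\in(\nu,\nu+1)$, and $t'\in[\nu,\nu+1]$. Such a function is constant between consecutive integers and can only drop at an integer. The next lemma says that it is enough to match a regular family at the visiting times.

\begin{lemma}\label{lem:schedule}
Let $\chi$ be of class \eqref{eq:chi}, with integer endpoints and labeled as above. Suppose that, for each label $k$ in $\chi$, the function $y_k^*$ is regular and $y_k(s)\ge y_k^*(s)$ for all $s\in T_k$. Then $\rho^\chi[y](0)\ge\rho^\chi[y^*](0)$.
\end{lemma}

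\begin{proof}
Let $\Theta$ be the set of continuous non-decreasing maps $\theta:\mathbb{R}_{\ge0}\to\mathbb{R}_{\ge0}$ with $\theta(0)=0$ and $\theta(t+1)=\theta(t)+1$. If $I$ has integer endpoints, then
\begin{align}\label{eq:theta}
\theta(t+I)=\theta(t)+I,\qquad\theta([t,s])=[\theta(t),\theta(s)].
\end{align}
Hence every operation in Definition~\ref{def:rob} commutes with composition with $\theta$.

Each $\theta\in\Theta$ fixes the integers and maps $[\nu,\nu+1]$ to itself. Conversely, any $t\in(\nu,\nu+1)$ is sent to any given $t'\in[\nu,\nu+1]$ by a piecewise affine $\theta\in\Theta$. A function is therefore regular if and only if composition with an element of $\Theta$ never increases it. Since
\begin{align*}
\rho^\chi[y^*]\circ\theta=\rho^\chi[y^*\circ\theta]\le\rho^\chi[y^*],
\end{align*}
the function $\rho^\chi[y^*]$ is regular, and the same holds for each subformula of class \eqref{eq:chi}.

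For $l\in\{0,\hdots,N\}$, let $\theta_l\in\Theta$ equal $\nu$ where $|t-\nu|\le\tau_l$ and be affine on each $[\nu+\tau_l,\nu+1-\tau_l]$. We show by structural induction that
\begin{align}\label{eq:claim}
\rho^\chi[y]\ge\rho^\chi[y^*]\circ\theta_l\quad\text{if no label in $\chi$ exceeds $l$.}
\end{align}
The lemma is the case $l=N$ at time $0$. The claim is trivial for $\top$. It passes through $\wedge$, $\vee$, $G_I$, and $U_I$ by monotonicity and \eqref{eq:theta}.

It remains to treat a guard $\chi=F_I(\psi_{(k)}\wedge\chi')$, for which $l\ge k$. If $\theta_k(t)$ is an integer, then $\theta_l(t)=\theta_k(t)$. If $\theta_k(t)\in(\nu,\nu+1)$, then $\theta_l(t)\in[\nu,\nu+1]$. Regularity gives $\rho^\chi[y^*]\circ\theta_l\le\rho^\chi[y^*]\circ\theta_k$, so we may take $l=k$.

The function $y':=\min(y_k^*,\rho^{\chi'}[y^*])$ is regular, and $\rho^\chi[y^*](\theta_k(t))$ is its supremum over $\theta_k(t)+I$. This interval has positive length, so the supremum is unchanged if integers are omitted. Fix $\tilde s\in\theta_k(t)+I$ with $\tilde s\in(\nu,\nu+1)$. By \eqref{eq:theta}, some point of $t+I$ is mapped to $\tilde s$ by $\theta_k$, and this point lies in $(\nu+\tau_k,\nu+1-\tau_k)$. This open interval is shorter than $1$, whereas $t+I$ has length at least $1$. Hence $t+I$ contains one of its endpoints, say $s\in T_k$. Then
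\begin{align*}
y_k(s)\ge y_k^*(s)=y_k^*(\tilde s).
\end{align*}
The labels in $\chi'$ are at most $k-1$, and $\theta_{k-1}(s)\in(\nu,\nu+1)$ because $\tau_{k-1}<\tau_k$. The induction hypothesis and regularity yield
\begin{align*}
\rho^{\chi'}[y](s)\ge\rho^{\chi'}[y^*](\theta_{k-1}(s))=\rho^{\chi'}[y^*](\tilde s).
\end{align*}
Thus $\rho^\chi[y](t)\ge y'(\tilde s)$. Taking the supremum over $\tilde s$ proves \eqref{eq:claim}.
\end{proof}

\subsection{Global and Local Satisfaction Guarantees}
\label{sec:guarantees}

Theorem~\ref{thm:main} solves Problem~\ref{problem}. Its first two statements cover Case B and the third covers Case A.

\begin{theorem}\label{thm:main}
Let each $\phi_i$ be of class \eqref{eq:phi}, let Assumptions~\ref{ass:dyn}--\ref{ass:int} hold, and let every agent apply \eqref{eq:control} with the parameters of Section~\ref{sec:ppc}. Then the closed loop has a unique solution $\bx$ on $\mathbb{R}_{\ge0}$ in the funnel \eqref{eq:funnel}, and all states and inputs are continuous and bounded. For every cluster $\Xi$, every $v_i\in\Xi$, and every $\tx\in\mathcal{X}_R$, the following hold.
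\begin{enumerate}
\item We have $\rho^{\pa{i}}(\bx,0)\ge r_i+\ell(\tx)-\delta$, where
\begin{align*}
\ell(\tx):=\min\Big(0,\min_{v_j\in\Xi}\big(\rho^{\pa{j}}(\tx,0)-r_j\big)\Big).
\end{align*}
\item If $\ell(\tx)=0$, then
\begin{align*}
\rho^{\chi_i}(\bx,0)\ge\min\big(r_i,\rho^{\chi_i}(\tx,0)\big)-\delta.
\end{align*}
\item If the targets are $R$-achievable in $\Xi$, then $\rho^{\phi_i}(\bx,0)\ge r_i-\delta$.
\end{enumerate}
In particular, all tasks are satisfied if the targets exceed $\delta$ and are $R$-achievable in every cluster.
\end{theorem}

\begin{proof}
Step A shows that the funnel is never left. Step B turns this into two estimates on the predicates. Steps C and D apply these to the always parts and the guarded parts.

\emph{Step A:} The stacked error $\be$ is the gradient in $\bx$ of
\begin{align*}
\sum_{i=1}^MP_i(\bx,t),\qquad P_i:=V_i+\frac{\gamma_i(t)^2}{2\lambda}\|\bx_i-\bx_i(0)\|^2.
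\end{align*}
Since $\gamma_i\ge\lambda/R$, this sum is strongly convex with modulus $\sigma:=\lambda/R^2$. For all $\bz$, $\bz'$, and $t$ we therefore have
\begin{align}\label{eq:monotone}
\big(\be(\bz,t)-\be(\bz',t)\big)^T(\bz-\bz')\ge\sigma\|\bz-\bz'\|^2.
\end{align}
The closed loop is $\dot\bx=\boldsymbol{d}-\beps$ with $\boldsymbol{d}_i:=f_i+f_i^{\text{c}}+\boldsymbol{w}_i$. Append the clock to the state, and let $\Omega$ be the open set of all $(\bx,t)\in\mathbb{R}^{nM}\times\mathbb{R}$ that satisfy \eqref{eq:funnel}. Lemma~\ref{lem:ivp} gives a unique maximal solution in $\Omega$ on $[0,t_{\max})$.

By \eqref{eq:monotone},
\begin{align*}
\sigma\|\bx(t)-\bx(0)\|\le\|\be(\bx(t),t)\|+\|\be(\bx(0),t)\|.
\end{align*}
The first term on the right is bounded by \eqref{eq:funnel}, and the second because the weights are bounded. So $\bx(t)$ stays in a closed ball $\mathcal{C}$, and $\|\boldsymbol{d}\|\le\bar d$ for a constant $\bar d$. On $\mathcal{C}\times\mathbb{R}$, the map $\be$ is Lipschitz in $\bx$ with a constant $L$ independent of $t$, and $\partial_t\be$ is continuous and bounded.

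The function $t\mapsto\be(\bx(t),t)$ is locally absolutely continuous; denote its derivative by $\dot\be$. For almost every $t$,
\begin{align*}
\boldsymbol{q}:=\dot\be-\partial_t\be=\lim_{\Delta\to0}\frac{\be(\bx(t+\Delta),t)-\be(\bx(t),t)}{\Delta}.
\end{align*}
Consequently $\|\boldsymbol{q}\|\le L\|\dot\bx\|$, and $\boldsymbol{q}^T\dot\bx\ge\sigma\|\dot\bx\|^2$ by \eqref{eq:monotone}. Consider
\begin{align}\label{eq:W}
W:=-\frac12\sum_i\ln\Big(1-\frac{\|\be_i\|^2}{\gamma_i^2}\Big)=\frac12\sum_i\ln\big(1+\be_i^T\beps_i\big).
\end{align}
Differentiating the first expression gives $\dot W=\beps^T(\boldsymbol{q}+\boldsymbol{c})$ with $\boldsymbol{c}_i:=\partial_t\be_i-(\dot\gamma_i/\gamma_i)\be_i$, and $\|\boldsymbol{c}\|\le\bar c$ for a constant $\bar c$. Substituting $\beps=\boldsymbol{d}-\dot\bx$, we obtain
\begin{align*}
\dot W\le-\sigma\|\dot\bx\|^2+L\bar d\,\|\dot\bx\|+\bar c\,\big(\|\dot\bx\|+\bar d\big).
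\end{align*}
As $\|\dot\bx\|\ge\|\beps\|-\bar d$, there is a constant $\bar\epsilon$ such that $\dot W\le0$ at almost every time with $\|\beps\|>\bar\epsilon$. By the second expression in \eqref{eq:W}, $\|\beps\|>\bar\epsilon$ holds whenever $W>\bar W:=\frac12\sum_i\ln(1+\gamma_i(0)\bar\epsilon)$. Hence $W(t)\le W^*:=\max(W(0),\bar W)$. The summands of $W$ are nonnegative, so
\begin{align}\label{eq:margin}
\|\be_i\|^2\le\big(1-e^{-2W^*}\big)\gamma_i^2\quad\text{for all }i.
\end{align}
If $t_{\max}$ were finite, the points of $\mathcal{C}\times[0,t_{\max}]$ satisfying \eqref{eq:margin} would form a compact subset of $\Omega$ containing the solution. Thus $t_{\max}=\infty$ by Lemma~\ref{lem:ivp}. By \eqref{eq:margin} and $\gamma_i\ge\lambda/R$, the signal $\beps$ is bounded. Since $g_i^T(g_ig_i^T)^{-1}$ is continuous on $\mathcal{C}$, the inputs are continuous and bounded.

\emph{Step B:} Fix a cluster $\Xi$. From now on, all sums over $i$ and all labels refer to $\Xi$. Let $V:=\sum_iV_i$, $P:=\sum_iP_i$, and $\mathcal{A}:=\bigcup_i\mathcal{A}_i$. The function $P$ involves only agents in $\Xi$, and $\partial P/\partial\bx_i=\be_i$ for these agents. Convexity of $V$ and \eqref{eq:funnel} give, for $\bx=\bx(t)$ and any $\bz$,
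\begin{align*}
P(\bz,t)-P(\bx,t)&\ge\sum_i\Big(\be_i^T(\bz_i-\bx_i)+\frac{\gamma_i^2}{2\lambda}\|\bz_i-\bx_i\|^2\Big)\\
&\ge-\sum_i\frac{\lambda\|\be_i\|^2}{2\gamma_i^2}\ge-\frac{N\lambda}{2}.
\end{align*}
Call $\bz\in\mathcal{B}_R$ \emph{admissible at $t$} if $t\ge\eta$ or $\bz=\bx(0)$. Since $\gamma_i(t)=\lambda/R$ for $t\ge\eta$, an admissible $\bz$ has $P(\bz,t)\le V(\bz,t)+N\lambda/2$. Together with $V\le P$, this yields
\begin{align}\label{eq:gap}
V(\bx(t),t)\le V(\bz,t)+N\lambda.
\end{align}
We draw two conclusions from \eqref{eq:gap}.

(B1) \emph{Let $\bz$ be admissible at $t$ and let $\ell\le0$. If $\bar h_p(\bz)\ge\ell$ for all $p\in\mathcal{A}$ with $\alpha_p(t)>0$, then $\bar h_p(\bx(t))\ge\ell-\delta$ for all $p\in\mathcal{A}$ with $\alpha_p(t)=1$.}

Indeed, at most one $\beta_k(t)$ is nonzero, so \eqref{eq:Q} gives $V(\bz,t)\le N\lambda e^{-\kappa\ell}+D+\delta/2$. Keep only the term $p$ on the left of \eqref{eq:gap}, divide by $\lambda$, and use \eqref{eq:param} and $e^{-\kappa\ell}\ge1$:
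\begin{align*}
e^{-\kappa\bar h_p(\bx(t))}\le Ne^{-\kappa\ell}+\frac{4ND}{\delta}+3N\le e^{\kappa\delta/2}e^{-\kappa\ell}.
\end{align*}

(B2) \emph{Let $s\in T_k$ and $\bz\in\mathcal{B}_R$. If $\bar h_p(\bz)\ge0$ for all $p\in\mathcal{A}$ with $\alpha_p(s)>0$, then $\bar\rho_k(\bx(s))\ge\min(0,\bar\rho_k(\bz))-\delta$.}

Indeed, $s\ge\eta$, $\beta_k(s)=1$, and the weights of all other labels vanish at $s$. So \eqref{eq:gap} gives $Q_k(\bx(s))\le Q_k(\bz)+2N\lambda=Q_k(\bz)+\delta/2$, and the claim follows from \eqref{eq:Q}.

\emph{Step C:} Let $t\ge0$ and let $\nu$ be an integer nearest to $t$. If $\alpha_p(t)>0$, then $\dist(\nu,I_p)<\frac12+\eta<1$. This distance is an integer, so $\nu\in I_p$ and $\bar h_p(\tx(\nu))\ge\ell(\tx)$. The point $\tx(\nu)$ is admissible at $t$, because $t<\eta$ implies $\nu=0$. By (B1), $\bar h_p(\bx(t))\ge\ell(\tx)-\delta$ for all $p\in\mathcal{A}$ and $t\in I_p$. This is statement 1).

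\emph{Step D:} Define
\begin{align*}
\mathcal{S}(t)&:=\{\bz\in\mathcal{B}_R\mid\bar h_p(\bz)\ge0\text{ for all }p\in\mathcal{A}\text{ with }t\in I_p\},\\
y_k^*(t)&:=\sup_{\bz\in\mathcal{S}(t)}\min\big(0,\bar\rho_k(\bz)\big),\qquad y_k(t):=\bar\rho_k(\bx(t))+\delta.
\end{align*}
An interval $I_p$ that meets $(\nu,\nu+1)$ contains $[\nu,\nu+1]$. Hence $\mathcal{S}(t')\subseteq\mathcal{S}(t)$ for $t\in(\nu,\nu+1)$ and $t'\in[\nu,\nu+1]$, and each $y_k^*$ is regular. At $s\in T_k$ we have $\dist(s,\mathbb{N})\ge2\eta$, so $\alpha_p(s)>0$ implies $s\in I_p$. Thus (B2) applies to every $\bz\in\mathcal{S}(s)$ and gives $y_k(s)\ge y_k^*(s)$. By Lemma~\ref{lem:schedule},
\begin{align*}
\rho^{\chi_i}(\bx,0)-r_i+\delta=\rho^{\chi_i}[y](0)\ge\rho^{\chi_i}[y^*](0).
\end{align*}
If $\ell(\tx)=0$, then $\tx(t)\in\mathcal{S}(t)$ and hence $y_k^*(t)\ge\min(0,\bar\rho_k(\tx(t)))$ for all $t$. The map $\min(0,\cdot)$ commutes with suprema and infima, so
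\begin{align*}
\rho^{\chi_i}[y^*](0)\ge\min\big(0,\rho^{\chi_i}(\tx,0)-r_i\big).
\end{align*}
This proves 2). Statement 3) follows by applying 1) and 2) to a signal that achieves the targets.
\end{proof}

The signal $\tx$ in 2) may be chosen differently for each agent. All guarded parts therefore reach their individual bounds along the same trajectory. To compare with the best possible common robustness, let
\begin{align*}
\rho^{\text{opt}}_\Xi:=\sup_{\tx\in\mathcal{X}_R}\;\min_{v_i\in\Xi}\rho^{\phi_i}(\tx,0).
\end{align*}

\begin{corollary}\label{cor:opt}
In Theorem~\ref{thm:main}, let $r_i=r$ for all $v_i\in\Xi$. If $r<\rho^{\text{opt}}_\Xi$, then $\rho^{\phi_i}(\bx,0)\ge r-\delta$ for all $v_i\in\Xi$. If $\Xi$ has only always parts, or only guarded parts, then $\rho^{\phi_i}(\bx,0)\ge\min(r,\rho^{\text{opt}}_\Xi)-\delta$ for any choice of $r$.
\end{corollary}

\begin{proof}
The first claim follows from 3). For the second, take the supremum over $\tx$ in 1) or 2), respectively.
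\end{proof}

If both kinds of parts occur and $r>\rho^{\text{opt}}_\Xi$, the always parts have priority, and we do not claim that $\rho^{\text{opt}}_\Xi$ is approached. Next, Assumption~\ref{ass:int} is removed for unnested tasks.

\begin{corollary}\label{cor:real}
Let each $\phi_i$ be a conjunction of formulas $G_I\psi$ and $F_I\psi$ with real endpoints in a shared list $0=t_0<t_1<\hdots<t_E$, and let Assumptions~\ref{ass:dyn}--\ref{ass:pred} hold. Let $\vartheta$ be an increasing bijection of $\mathbb{R}$ with bounded continuous derivative and $\vartheta(t_j)=j$. Design \eqref{eq:control} with each endpoint $t_j$ replaced by $j$, and evaluate it at $\vartheta(t)$ instead of $t$. Then the conclusions of Theorem~\ref{thm:main} hold, with \eqref{eq:funnel} evaluated at $\vartheta(t)$.
\end{corollary}

\begin{proof}
The weights and performance functions still have bounded continuous derivatives, so Step A is unchanged. Steps B--D use the trajectory only through \eqref{eq:funnel} and hence apply to $\bx\circ\vartheta^{-1}$ and $\tx\circ\vartheta^{-1}$. Finally, the infimum or supremum of a function over $[t_j,t_l]$ equals that of its composition with $\vartheta^{-1}$ over $[j,l]$.
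\end{proof}

\begin{remark}
The constants, the labels, and $\vartheta$ may be chosen separately in each cluster, since Step A holds with the smallest modulus $\sigma$ and the other steps concern a single cluster. The satisfaction guarantee of \cite[Theorem~1]{source} is then a special case. Take the smoothed concave robustness function of \cite{source} as the only predicate, and let $\tx$ jump from $\bx(0)$ to a near-maximizer just after time $0$. Under the hypotheses of \cite{source}, the robustness of $\tx$ strictly exceeds the value required there, so Corollary~\ref{cor:real} yields that value for small $\delta$ and large $R$. The auxiliary upper bound $\rho_i^{\text{max}}$ of \cite{source} is not imposed here.
\end{remark}

\begin{remark}\label{rem:norm}
A nonsmooth predicate function $h=c-\|A\bx-\boldsymbol{b}\|$ can be replaced in the control law by $\hat h:=c+\delta-(\|A\bx-\boldsymbol{b}\|^2+\delta^2)^{1/2}$. This function satisfies Assumption~\ref{ass:pred} and $h\le\hat h\le h+\delta$. The guarantees then hold for the original formulas with $2\delta$ in place of $\delta$.
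\end{remark}

\subsection{Extension to Until-Formulas}
\label{sec:until}

Now let the $\phi_i$ also have top-level conjuncts $\psi_j'\until{a_j}{b_j}\psi_j''$, numbered $j=1,\hdots,J$ over all agents, with $\psi_j'$ and $\psi_j''$ of class \eqref{eq:psi}. We assume $a_j<b_j$, since otherwise the conjunct equals $G_{[0,a_j]}\psi_j'\wedge G_{[a_j,a_j]}\psi_j''$. These tasks may have to be completed in an order that no agent knows. We therefore try each of them $J$ times at the beginning of every time unit.

Conjunct $j$ receives the labels $k=(l-1)J+j$ for $l=1,\hdots,J$, each with $\psi_{(k)}:=\psi_j''$ and
\begin{align*}
T_k:=\{\nu+\tau_k\mid\nu\in\mathbb{N},\;a_j\le\nu<b_j\}.
\end{align*}
These labels are added to the set $\mathcal{K}_i$ of its owner $v_i$. Guards receive labels larger than $J^2$, and $N$ and $D$ are chosen as before for the enlarged sets of labels and predicates. The \emph{release time} $t_j^{\text{r}}$ is the first visiting time $s$ of conjunct $j$ at which the test $\bar\rho_k(\bx(s))\ge-\delta$ succeeds, and $t_j^{\text{r}}:=b_j$ if there is none. The predicates of $\psi_j'$ are added to $\mathcal{A}_i$ with weight
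\begin{align}\label{eq:release}
\alpha_p(t):=\omega(t-t_j^{\text{r}}).
\end{align}
This weight equals $1$ until the release, so the law is causal. The owner only has to store $t_j^{\text{r}}$.

\begin{theorem}\label{thm:until}
Let Assumptions~\ref{ass:dyn}--\ref{ass:int} hold for these formulas, and let every agent apply \eqref{eq:control} with the above modifications. Then the closed-loop solution exists on $\mathbb{R}_{\ge0}$, with continuous and bounded states and inputs. If the targets are achieved in a cluster $\Xi$ by a continuous signal $\tx\in\mathcal{X}_R$, then $\rho^{\phi_i}(\bx,0)\ge r_i-\delta$ for all $v_i\in\Xi$.
\end{theorem}

\begin{proof}
See the appendix.
\end{proof}

\begin{remark}\label{rem:hard}
Formulas $F_IG_{I'}\psi$, which appear in \cite{liu,zaccherini}, become always-formulas once their starting time is fixed, and are then covered. Choosing these times is a combinatorial problem. Given a graph, take one scalar agent per vertex, let $\psi_i$ be the conjunction of $x_i-x_j\ge0$ over the neighbors $j$ of $i$, and put $\phi_i:=F_{[1,4]}G_{[0,1]}\psi_i$. If all $\phi_i$ have positive robustness, the starting times of neighbors differ by more than $1$. Sorting them into $[1,2]$, $(2,3]$, and $(3,4]$ then gives a 3-coloring. Conversely, given a 3-coloring, a signal that equals the indicator vectors of the color classes on $[1,2]$, $[2.5,3.5]$, and $[4,5]$ has robustness at least $1$. Deciding whether such tasks can be met with positive robustness is hence NP-hard \cite{garey}.
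\end{remark}

\section{Examples}
\label{sec:examples}

The following values are consequences of Theorem~\ref{thm:main} and Remark~\ref{rem:norm} and were not obtained by simulation. They hold for all dynamics satisfying Assumption~\ref{ass:dyn}. In each scenario, $R$ is large enough that the stated comparison signal lies in $\mathcal{X}_R$.

\emph{Scenario 1:} Take the planar tasks of \cite[Example~2]{source},
\begin{align*}
\phi_1&:=G_{[0,15]}\big(\|\bx_1-\bx_2\|\le10\wedge\|\bx_1-\bx_3\|\le10\big),\\
\phi_2&:=F_{[5,15]}\big(\|\bx_2-(90,90)\|\le5\big),\\
\phi_3&:=F_{[5,15]}\big(\|\bx_3-(90,10)\|\le5\big),
\end{align*}
and suppose that $\rho_0:=10-\max_{j=2,3}\|\bx_1(0)-\bx_j(0)\|>0$. In \cite{source} these tasks are described as jointly infeasible, and the repair scheme lowers the bound for $\phi_1$ to $-30$. They are in fact feasible, because $\phi_2$ and $\phi_3$ need not be met at the same time. Placing all agents at $(90,90)$ on $(0,10]$ and at $(90,10)$ afterwards gives the robustness values $(\rho_0,5,5)$, none of which can be exceeded. With these targets, \eqref{eq:control} comes within $2\delta$ of all three.

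\emph{Scenario 2:} Let $M\ge3$ agents start at a common point. With indices modulo $M$ and arbitrary points $\bx_i^A$ and $\bx_i^B$, let
\begin{align*}
\phi_i:={}&G_{[0,20]}\big(\|\bx_i-\bx_{i+1}\|\le1\big)\wedge G_{[0,15]}F_{[0,2]}\\
&\big(\|\bx_i-\bx_i^A\|\le1\wedge F_{[1,3]}(\|\bx_i-\bx_i^B\|\le1)\big).
\end{align*}
The tasks are distinct, nested, and cyclically dependent. If all agents jointly follow a tour of period $1$ through the $2M$ points, each task has robustness $1$. For $r_i:=1$, the closed loop therefore has robustness at least $1-2\delta$, with communication only along the ring.

\emph{Scenario 3:} For scalar agents on a ring, let $\phi_i:=G_{[1,2]}(x_i-x_{i+1}-1\ge0)$. The predicate functions sum to $-M$, so $\rho_\Xi^{\text{opt}}=-1$, attained at consensus. For $r:=0$, Corollary~\ref{cor:opt} gives $\rho^{\phi_i}(\bx,0)\ge-1-\delta$, although no agent knows that there is a conflict.

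\section{Conclusion}
\label{sec:conclusion}

For fully actuated agents, smooth concave predicates, and the fragment \eqref{eq:fragment} with rational time bounds, a closed-form decentralized law attains all $R$-achievable robustness targets up to a prescribed precision, on every dependency graph. The funnel on the gradient gives least violating behavior for conflicting always-tasks without a repair stage, and the fixed schedule replaces the choice of satisfaction times.

The input bound obtained here depends on the dynamics and the design parameters. It can be large when $\delta$ is small or $N$ is large, and the potentials grow exponentially with the violation. Input constraints, delays, and non-concave predicates such as collision avoidance are left open.

\section*{Appendix}

\textit{Proof of Theorem~\ref{thm:until}:} For any fixed release times, the weights \eqref{eq:release} have bounded continuous derivatives, so Steps A and B of the proof of Theorem~\ref{thm:main} apply. There are finitely many tests, and the solution up to a test depends only on the outcomes of earlier tests. Going through the tests in order therefore determines the release times and the solution. This solution is global, its states and inputs are continuous and bounded, and (B1) and (B2) hold.

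Consider the until-conjuncts of $\Xi$. Since $\tx$ is continuous, each conjunct $j$ has a time $\tilde s_j\in[a_j,b_j]$ such that $\bar h_p(\tx(\tilde s_j))\ge0$ for the predicates of $\psi_j''$, and $\bar h_p(\tx(t))\ge0$ on $[0,\tilde s_j]$ for those of $\psi_j'$. Put $\nu_j:=\min(\lfloor\tilde s_j\rfloor,b_j-1)$. Then $a_j\le\nu_j<b_j$ and $\tilde s_j\in[\nu_j,\nu_j+1]$.

\emph{Step 1:} We claim that conjunct $j$ passes a test no later than $\nu_j+\tau_{J^2}$. Fix $\nu\in\mathbb{N}$ and assume the claim for all $j$ with $\nu_j<\nu$. List the conjuncts with $\nu_j=\nu$ as $j_1,j_2,\hdots$ in non-decreasing order of $\tilde s_j$. We show by induction on $l$ that $j_l$ passes a test no later than its visiting time $s:=\nu+\tau_k$, where $k:=(l-1)J+j_l$.

The conjuncts with $\nu_j<\nu$, as well as $j_1,\hdots,j_{l-1}$, were released at least $2\eta$ before $s$, so their weights \eqref{eq:release} vanish at $s$. Every other conjunct $j$ has $\tilde s_j\ge\tilde s_{j_l}$. A predicate of an always part with $\alpha_p(s)>0$ has $I_p\supseteq[\nu,\nu+1]$, and hence $\tilde s_{j_l}\in I_p$. Thus $\bz:=\tx(\tilde s_{j_l})$ satisfies the hypothesis of (B2). Since $\bar\rho_k(\bz)\ge0$, we obtain $\bar\rho_k(\bx(s))\ge-\delta$, which completes both inductions.

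\emph{Step 2:} By Step 1, the weights \eqref{eq:release} of conjunct $j$ vanish for $t\ge\nu_j+\tau_{J^2}+\eta$, and $\tau_{J^2}+\eta\le\frac12$. Let $t\ge0$ and let $\nu$ be a nearest integer. If these weights are positive at $t$, then $t<\nu_j+\frac12$, so that $\nu\le\nu_j\le\tilde s_j$. Together with the argument of Step C, this shows that (B1) applies with $\bz:=\tx(\nu)$ and $\ell:=0$. Consequently, the always parts have robustness at least $r_i-\delta$, and the predicates of $\psi_j'$ satisfy $\bar h_p(\bx(t))\ge-\delta$ on $[0,t_j^{\text{r}}]$. The test at $t_j^{\text{r}}\in[a_j,b_j]$ was successful, so each until-conjunct of $\phi_i$ has robustness at least $r_i-\delta$.

\emph{Step 3:} Define $\mathcal{S}(t)$ as in Step D, with $I_p:=[0,\nu_j]$ for the predicates of $\psi_j'$. All intervals have integer endpoints, and $\tx(t)\in\mathcal{S}(t)$ for all $t$. Guards have labels larger than $J^2$. A visiting time $s>\nu_j$ of a guard therefore satisfies $s\ge\nu_j+\tau_{J^2}+2\eta$, and the weights \eqref{eq:release} of conjunct $j$ vanish there. So at the visiting times of guards, $\alpha_p(s)>0$ again implies $s\in I_p$ for all $p\in\mathcal{A}$. The argument of Step D now gives $\rho^{\chi_i}(\bx,0)\ge r_i-\delta$. With Step 2, this proves the theorem. \hfill$\blacksquare$

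\end{document}
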